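# The Cosine Rate: Exact Convergence of Learning with Constant-Factor Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

XOR-based methods for constrained Inverse Reinforcement Learning (IRL), such as X-MEN, are analyzed as stochastic gradient descent (SGD) with an oracle that gets every partial derivative right up to a factor $c$. Their published guarantee is an $O(1/K)$ term plus a constant noise term. We ask what the worst case really is, and determine it up to factors depending only on $c$. For $L$-smooth convex objectives, initial distance $R$, variance $\sigma^2$ and $K$ steps of size $\eta\le\min\{1/(cL),LR^2/\sigma^2\}$, it is
$$LR^2(1+\eta LK)^{-2c/(1+c^2)}+L\eta^2\sigma^2K .$$
Both terms of the published guarantee therefore fail for every $c>1$. Without noise, the exponent is the cosine of the largest angle between the oracle's answer and the gradient. With noise, SGD can diverge. Both effects occur for maximum entropy likelihoods. As a consequence, gradient descent with relative gradient error $\alpha$ has worst-case rate $\Theta(K^{-\sqrt{1-\alpha^2}})$.

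## 1 INTRODUCTION

Inverse Reinforcement Learning (IRL) infers a reward function from the behavior of a demonstrator. In its maximum entropy form (Ziebart et al., 2008), learning is a convex problem whose gradient is an expectation over trajectories. Hard combinatorial constraints make this expectation intractable. X-MEN (Ding and Xue, 2022) estimates it by XOR-sampling (Ermon et al., 2013), which is accurate up to a constant factor.

The analysis of X-MEN passes through an abstract gradient oracle, in which every partial derivative has the correct sign and the correct size up to a factor $c$. A theorem taken from XOR-CD (Ding et al., 2021) then asserts that SGD with this oracle keeps its classical guarantee, with $c$ entering only the constants.

In this paper we ask how the worst-case error of SGD actually depends on $c$. The oracle always supplies a descent direction in expectation, so one might expect little harm. However, a descent direction can point away from the optimum. The iterates can then lower the objective while moving further and further from the solution. We find the exact cost of this drift. Our contributions are the following.

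- We determine the worst-case error, up to constants, jointly in the step size, the variance and the number of steps. The noise-free rate is $K^{-2c/(1+c^2)}$.
- We show that the noise term grows linearly in $K$. With the best constant step size, the stochastic rate is $K^{-c/(1+c+c^2)}$, which is slower than $K^{-1/3}$ however close $c$ is to 1.
- We realize both effects with maximum entropy likelihoods, and show that a projection restores the noise-free rate $1/K$.
- We obtain the exact dimension-free rate, in function value, of gradient descent in the classical relative error model.

## 2 LEARNING WITH CONSTANT-FACTOR GRADIENTS

### 2.1 Constrained Maximum Entropy IRL

A trajectory $\tau$ has a feature vector $y(\tau)\in\mathbb R^d$ and a transition probability $D(\tau)$. Let $I_C(\tau)$ indicate that it satisfies the constraints. The model gives $\tau$ probability proportional to $e^{\langle\theta,y(\tau)\rangle}D(\tau)I_C(\tau)$. If the demonstrations have mean feature $\bar y$, the negative log likelihood is, up to a constant,
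$$\mathcal L(\theta)=\ln\sum_\tau e^{\langle\theta,y(\tau)\rangle}D(\tau)I_C(\tau)-\langle\theta,\bar y\rangle .$$
Its Hessian is the covariance of $y(\tau)$ under the model, so $\mathcal L$ is convex.

### 2.2 The Constant-Factor Oracle

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Let $\theta^*$ be a minimizer with $\|\theta_0-\theta^*\|\le R$, and put $f^*=f(\theta^*)$. SGD sets $\theta_{k+1}=\theta_k-\eta g_k$ and returns $\bar\theta_K=\frac1K\sum_{k=1}^K\theta_k$.

Write $g^+=\max\{g,0\}$ and $g^-=\min\{g,0\}$, coordinatewise. A *$c$-oracle of variance $\sigma^2$* satisfies, conditionally on the past, $\mathbb E\|g_k-\mathbb Eg_k\|^2\le\sigma^2$ and
$$\tfrac1c[\nabla f(\theta_k)]^+\le\mathbb E g_k^+\le c[\nabla f(\theta_k)]^+,\qquad c[\nabla f(\theta_k)]^-\le\mathbb E g_k^-\le\tfrac1c[\nabla f(\theta_k)]^-.\tag{1}$$
Theorem 4 of Ding and Xue (2022), quoted from Ding et al. (2021), asserts that for $c\le\sqrt2$ and $\eta\le(2-c^2)/(Lc)$,
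$$\mathbb Ef(\bar\theta_K)-f^*\le\frac{cR^2}{2\eta K}+\frac{\eta\sigma^2}{c}.\tag{2}$$
We take (1) as the model. We do not examine whether a particular XOR sampler satisfies (1), or whether it would produce the errors that we construct.

Throughout, $c>1$ and
$$\gamma=\frac{2c}{1+c^2}\in(0,1).$$
Let $p=\nabla f(\theta_k)$ and let $m$ be the conditional mean of $g_k$. By (1), $(m_i-cp_i)(m_i-p_i/c)\le0$ for all $i$. Summing gives
$$\|m\|^2+\|p\|^2\le\tfrac2\gamma\langle m,p\rangle.\tag{3}$$
So the cosine of the angle between $m$ and $p$ is at least $\gamma$. This is a form of Kantorovich's inequality, and it is sharp.

## 3 THE EXACT RATE OF CONVERGENCE

Let $W$ be the supremum of $\mathbb Ef(\bar\theta_K)-f^*$ over all dimensions, all $f$ and $\theta_0$ as above, and all $c$-oracles of variance $\sigma^2$. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide factors depending only on $c$.

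**Theorem 1 (main).** *Let $K\ge1$, $\eta\le1/(cL)$ and $\eta\sigma^2\le LR^2$. Then*
$$W=\Theta\!\left(\frac{LR^2}{(1+\eta LK)^{\gamma}}+L\eta^2\sigma^2K\right).$$
*The same holds for the last iterate $\theta_K$.*

The range of $\eta$ contains every step size allowed in (2). The condition $\eta\sigma^2\le LR^2$ is needed only for the lower bound. When it fails, the noise term of (2) already exceeds the initial error.

The main difficulty is that the distance to the optimum can increase. The classical proof needs $\langle m,\theta_k-\theta^*\rangle$ to be comparable to $\langle p,\theta_k-\theta^*\rangle$. This holds for separable objectives, but in general the two can have opposite signs. Theorem 1 follows by combining Theorems 2, 3 and 4 below, whose proofs are in the appendix.

### 3.1 The Exponent Is the Cosine

**Theorem 2.** *Suppose that the oracle satisfies (3) and has variance at most $\sigma^2$, and that $\eta\le1/(cL)$. Then the expected errors of $\theta_K$ and $\bar\theta_K$ are $O\big(LR^2(1+\eta LK)^{-\gamma}+L\eta^2\sigma^2K\big)$.*

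The exponent is easiest to see for the flow $\dot\theta=-m$. Put $e=\theta-\theta^*$. Convexity and (3) give
$$\frac{d}{dt}\left[t^\gamma\Big(f-f^*+\frac{\gamma\|e\|^2}{2t}\Big)\right]\le-\frac{\gamma t^\gamma}{2(1-\gamma)}\Big\|m-p+(1-\gamma)\frac et\Big\|^2 .$$
The worst error is therefore a steady outward push, $m-p=-(1-\gamma)e/t$. A simple memoryless oracle can sustain this push. Define, coordinatewise,
$$G(y)=\min\{cy,\ y/c\}.$$
The oracle $G(\nabla f)$ rounds each partial derivative down as far as (1) permits.

**Theorem 3.** *For all $L,R>0$, $K\ge1$ and $\eta\le1/L$, there are an $L$-smooth convex $f$ in dimension $O(1+\eta LK)$ and a point $\theta_0$ within distance $R$ of a minimizer with the following property. Under the deterministic oracle $g_k=G(\nabla f(\theta_k))$, both $\theta_K$ and $\bar\theta_K$ have error $\Omega\big(LR^2(1+\eta LK)^{-\gamma}\big)$.*

In the construction each coordinate has its own turning time. Before that time it moves away from the optimum, and the oracle speeds it up. Afterwards it moves back, and the oracle slows it down.

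Theorem 2 uses only (3), so we also obtain the rate in Polyak's relative error model.

**Corollary 1.** *Let $0<\alpha<1$ and $\eta\le1/((1+\alpha)L)$. Under the condition $\|g_k-\nabla f(\theta_k)\|\le\alpha\|\nabla f(\theta_k)\|$, the worst-case error of gradient descent is $\Theta\big(LR^2(1+\eta LK)^{-\sqrt{1-\alpha^2}}\big)$, with constants depending on $\alpha$.*

*Proof.* Take $c=\sqrt{(1+\alpha)/(1-\alpha)}$, so that $\gamma=\sqrt{1-\alpha^2}$ and $c\gamma=1+\alpha$. The condition says exactly that $m=g_k/\gamma$ satisfies (3). Apply Theorems 2 and 3 with step size $\gamma\eta$. ∎

### 3.2 Divergence under Noise

Noise keeps the gradient from vanishing in a steep direction. The oracle can turn a fixed fraction of that gradient into a push along a shallow direction.

**Theorem 4.** *Let $\sigma>0$, $\eta\le1/L$ and $\kappa=(c-1)/(c+1)$. There are an $L$-smooth convex $f$ on $\mathbb R^2$, a start with $\|\theta_0-\theta^*\|^2\le\eta\sigma^2/L$, and a $c$-oracle of variance $\sigma^2$ such that, for every $K$, the expected errors of $\theta_K$ and $\bar\theta_K$ are at least $\kappa^2L\eta^2\sigma^2K/8$.*

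*There are also an $L$-smooth likelihood with four trajectories and a $c$-oracle of variance $\sigma^2$ for which $\mathcal L(\bar\theta_K)\to\infty$ almost surely.*

The two terms of Theorem 1 balance when $\eta$ is of order $K^{-(1+\gamma)/(2+\gamma)}$. This gives the following.

**Corollary 2.** *Fix $L$, $R$ and $0<\sigma\le LR$. As $K\to\infty$, the infimum of $W$ over $\eta\le1/(cL)$ is of order $K^{-\gamma/(2+\gamma)}=K^{-c/(1+c+c^2)}$.*

### 3.3 Likelihoods, and a Repair

The noise-free slowdown also persists when the objective must be a likelihood.

**Theorem 5.** *For every $\gamma'>\gamma$ there is a constant $C$ with the following property. Whenever $\eta\le1/L$ and $\eta LK\ge C$, there are a constrained maximum entropy IRL problem with $L$-smooth $\mathcal L$, a start $\theta_0\ne\theta^*$ and a deterministic $c$-oracle such that*
$$\mathcal L(\bar\theta_K)-\mathcal L(\theta^*)\ge\frac{L\|\theta_0-\theta^*\|^2}{C(\eta LK)^{\gamma'}} .$$

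If $R$ is known, the drift can be stopped. A projection may undo the descent when gradients are inexact, so we project onto a ball somewhat larger than radius $R$.

**Theorem 6.** *Let the $c$-oracle be deterministic and let $\eta\le1/(cL)$. If each iterate is projected onto the ball of radius $4R/\gamma$ around $\theta_0$, then $f(\theta_K)-f^*\le100cR^2/(\gamma^2\eta K)$.*

## 4 RELATED WORK

The oracle (1) and the bound (2) come from Ding et al. (2021) and Ding and Xue (2022). Relative gradient errors go back to Polyak (1987), and de Klerk et al. (2020) give tight rates under strong convexity. The closest work on smooth convex functions is that of Vernimmen and Glineur (2025), continued by Zhao (2026). They bound the final gradient norm by the initial objective gap, which requires no control of the distance to the optimum. Bounds on the function value, surveyed by Berahas et al. (2026), typically assume a Kurdyka–Łojasiewicz-type condition or absorb the relative error into an additive one. Vasin and Gasnikov (2026) show that a fixed relative error rules out the accelerated rate $O(1/K^2)$ for a class of gradient methods. We know of no earlier proof that gradient descent loses its own $O(LR^2/K)$ rate, nor of an earlier determination of the exponent.

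Ajalloeian and Stich (2020) obtain a bounded noise term for biased SGD under the Polyak–Łojasiewicz condition. Theorem 4 shows that convexity cannot replace that condition. Reddi et al. (2018) showed that the changing diagonal scaling of Adam can destroy convergence. There the scaling depends on the current noise, whereas here every realized coordinate of $g_k$ is zero or has the correct sign.

Our upper bound modifies the standard potential $t(f-f^*)+\frac12\|\theta-\theta^*\|^2$ (see Bansal and Gupta, 2019). Our lower bound uses the smooth convex interpolation of Taylor et al. (2017), whose short argument we repeat.

## 5 CONCLUSION

We determined the worst-case error of SGD with constant-factor gradients. The factor $c$ changes the exponent of the optimization term, and it makes the noise term grow with the number of steps. The noise-free lower bound uses a dimension that grows with $K$. The sharp dependence on the dimension remains open, as does the best stochastic rate under decreasing step sizes.

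# Appendix

We write $h=\eta L$ throughout.

## A Proof of Theorem 2

Replace $f$ by $\eta(f-f^*)$ and $g_k$ by $\eta g_k$. The step size is now 1, the function is $h$-smooth with minimum 0, and the variance is at most $\nu=\eta^2\sigma^2$. We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2h}\|\nabla f(x)-\nabla f(y)\|^2.\tag{4}$$

**Notation.** In this proof all inner products and squared norms include an expectation over the whole run. Set
$$\beta=1-\gamma,\qquad M=3/\gamma^2,\qquad\lambda=1/h-1,\qquad t_k=6M/h+k.$$
Fix $k$, drop it from the notation, and mark step $k+1$ by a prime. Put
$$e=\theta_k-\theta^*,\quad u=\frac e{t+1},\quad w=m-p,\quad\xi=g-m,\quad\Delta=p'-p,\quad s=\langle m,p\rangle.$$
The noise $\xi$ is orthogonal to $e$, $p$ and $m$, and $\|\xi\|^2\le\nu$. By (3),
$$\|m\|^2+\|p\|^2\le\frac{2s}\gamma,\qquad s\ge\frac\gamma{2\beta}\|w\|^2.\tag{5}$$

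**The potential.** Let $\Psi=A-\beta B+\gamma D$, where
$$A=\mathbb Ef(\theta_k)+\tfrac12\|p\|^2,\qquad B=\frac{\langle p,e\rangle}t,\qquad D=\frac{\|e\|^2}{2t}.$$
We have $\frac12\|p\|^2-\beta B\ge-\beta^2D/t$ and $t\ge2/\gamma$. Hence
$$\Psi\ge\mathbb Ef(\theta_k)+\gamma D/2.\tag{6}$$
Inequality (4) at $(x,y)=(\theta^*,\theta_k)$ gives $A\le\langle p,e\rangle$, because $h\le1$. In particular $\Psi_0\le2hR^2$, and
$$\frac\Psi{t+1}\le\Big(1-\frac\beta t\Big)\langle p,u\rangle+\frac{\gamma D}{t+1}.$$

**One step.** The three parts change as follows:
$$\begin{aligned}
A'-A&\le-s-\langle\Delta,w+\xi\rangle-\tfrac\lambda2\|\Delta\|^2,\\
B'-B&\ge\langle\Delta,u\rangle-\frac{s+\langle p,u\rangle}t,\\
D'-D&\le-\frac D{t+1}-\langle m,u\rangle+\frac{\|m\|^2+\nu}{2t}.
\end{aligned}$$
The first line is (4) at $(\theta_k,\theta_{k+1})$, combined with $\|p'\|^2-\|p\|^2=2\langle\Delta,p\rangle+\|\Delta\|^2$. The other two follow by expanding $e'=e-g$. The second also uses $\langle p',g\rangle\le\langle p,g\rangle=s$, which is monotonicity of the gradient.

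Combining these bounds and using $D/(t+1)=\frac12(1+1/t)\|u\|^2$, we get
$$\begin{aligned}
\Psi'-\Big(1-\frac\gamma{t+1}\Big)\Psi\le{}&-s-\gamma\langle w,u\rangle-\frac{\gamma\beta}2\|u\|^2-\langle\Delta,w+\beta u+\xi\rangle-\frac\lambda2\|\Delta\|^2\\
&+\frac1t\Big[\beta s+\beta^2\langle p,u\rangle-\frac{\gamma\beta}2\|u\|^2+\frac\gamma2\|m\|^2+\frac{\gamma\nu}2\Big].
\end{aligned}$$
Since $\beta^2\langle p,u\rangle-\frac{\gamma\beta}2\|u\|^2\le\frac{\beta^3}{2\gamma}\|p\|^2$, (5) bounds the bracket by $Ms+\nu$.

Put $z=w+\beta u$. Using (5), then $\|w\|^2\le2\|z\|^2+2\beta^2\|u\|^2$ and $t\ge6M$, we obtain
$$\begin{aligned}
-\Big(1-\frac Mt\Big)s-\gamma\langle w,u\rangle-\frac{\gamma\beta}2\|u\|^2&\le-\frac\gamma{2\beta}\|z\|^2+\frac{M\gamma}{2\beta t}\|w\|^2\\
&\le-\frac\gamma{3\beta}\|z\|^2+\frac{M\gamma\beta}t\|u\|^2 .
\end{aligned}$$
By (6), the last term is at most $4M\Psi/(t+1)^2$.

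It remains to bound the terms containing $\Delta$. Since $h\le1/c$, we have $\beta/\gamma=(c-1)^2/(2c)\le\lambda/2$. Therefore
$$-\langle\Delta,z\rangle-\frac\gamma{3\beta}\|z\|^2\le\frac{3\lambda}8\|\Delta\|^2,\qquad-\langle\Delta,\xi\rangle-\frac\lambda8\|\Delta\|^2\le\frac{2\nu}\lambda.$$
Both $1/\lambda$ and $1/t$ are $O(h)$, so
$$\Psi_{k+1}\le\Big(1-\frac\gamma{t_k+1}+\frac{4M}{(t_k+1)^2}\Big)\Psi_k+O(h\nu).$$

**Summation.** The product of the factors from step $j$ to step $k-1$ is at most $3\big((t_j+1)/(t_k+1)\big)^\gamma$. Hence
$$\Psi_k=O\big(hR^2(1+hk)^{-\gamma}+h\nu k\big).$$
Applying (6) and dividing by $\eta$ proves the bound for $\theta_k$. The bound for $\bar\theta_K$ follows from convexity and $\frac1K\sum_{k\le K}(1+hk)^{-\gamma}=O((1+hK)^{-\gamma})$, which holds because $\gamma<1$. ∎

## B Proof of Theorem 3

We first build an exact solution with continuous time and a continuum of coordinates. We then discretize it and fit a smooth function to the result.

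Set
$$b=\frac{c-1}{1+c^2},\qquad a=cb,\qquad\alpha=a+b.$$
Then $0<a,\alpha<1$ and $2b<\gamma$. Direct substitution gives
$$a-b=1-\gamma,\quad\alpha^2=1-\gamma^2,\quad2ab=\gamma(1-\gamma),\quad\frac{b\alpha}{1-\gamma}=1-a,\quad\frac{a\alpha}{1-\gamma}=1+b.\tag{7}$$
For a time $t>0$ and a coordinate $\omega>0$, define a position and a gradient by
$$X(t,\omega)=\begin{cases}\omega^{-\gamma/2}(t/\omega)^a,&t\le\omega,\\ \omega^{-\gamma/2}(t/\omega)^{-b},&t>\omega,\end{cases}\qquad P(t,\omega)=\begin{cases}-bX(t,\omega)/t,&t\le\omega,\\ aX(t,\omega)/t,&t>\omega.\end{cases}$$
Since $a=cb$, we have $\partial_tX=-G(P)$ for $t\ne\omega$. The integrals of $X(t,\omega)^2$ over $\omega<t$ and over $\omega>t$ both equal $t^{1-\gamma}/\alpha$. Let
$$F(t)=\frac{1-\gamma}\alpha t^{-\gamma},\qquad J(s,t)=\int_0^\infty P(s,\omega)X(t,\omega)\,d\omega.$$

**Lemma 1.** *$J(s,t)\le F(t)$, with equality at $s=t$. If $s\ge t$, then $J(s,t)\ge F(s)(t/s)^a$.*

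*Proof.* Split the integral at $s$ and $t$. This gives
$$J(s,t)=\begin{cases}s^{a-1}t^{-b}\big(\frac a\alpha-b\ln\frac ts-\frac b\alpha\big),&s\le t,\\ s^{-1-b}t^a\big(\frac a\alpha+a\ln\frac st-\frac b\alpha\big),&s\ge t.\end{cases}$$
By (7), this equals $F(t)(1-z)e^z$, with $z=(1-a)\ln(t/s)$ in the first case and $z=(1+b)\ln(t/s)$ in the second. The upper bound follows from $(1-z)e^z\le1$. In the second case $z\le0$, so $J\ge F(t)e^z=F(s)(t/s)^a$. ∎

### Step 1: A discrete path

Let $t_0\ge3$, $N>0$ and $\zeta\in(0,1]$, and put $t_k=t_0+k\zeta$. We define $p(t)\in\ell^2$ as follows.

- For an integer $i\ge1$, let $p_i(t)=P(t,i)$ when $t\notin(i,i+1)$, and interpolate linearly on $[i,i+1]$.
- Let $p_0(t)=Nt^{-1-b}$. This extra coordinate will absorb the discretization errors.

For $t\in[t_k,t_{k+1})$ let $v(t)=-G(p(t_k))$. Define
$$x_i(t)=-\int_t^\infty v_i(r)\,dr,\qquad\Phi(t)=-\int_t^\infty\langle p(r),v(r)\rangle\,dr.$$
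Then
$$x(t_{k+1})=x(t_k)-\zeta\,G(p(t_k)).\tag{8}$$
A subscript $+$ denotes the contribution of the coordinates $i\ge1$, and a subscript $0$ that of the extra coordinate. For two times $s,t\ge t_0$ we write $\mu=\min\{s,t\}$.

### Step 2: Comparison with the exact solution

The constants in this step do not depend on $t_0$, $N$ or $\zeta$.

For $i\ge1$, both $p_i(t)$ and $v_i(t)$ are $O(X(t,i)/t)$. Unless $t\in[i,i+2]$, we also have $v_i(t)=(1+O(1/t))\,\partial_tX(t,i)$. For $r\ge t$ we have $X(r,i)\le(r/t)^aX(t,i)$, where $a<1$. Integrating the error in $v_i$ therefore gives
$$x_i(t)=X(t,i)\,(1+O(1/t)).$$

The continuous function $\omega\mapsto X(s,\omega)X(t,\omega)$ is a multiple of $\omega^{\alpha-1}$, $\omega^{-1}$ and $\omega^{-1-\alpha}$ on three consecutive intervals. It is thus decreasing, and its integral over $(0,1)$ is $(st)^{-b}/\alpha$. So its value at any positive integer is $O((st)^{-b})$. Also, its sum over the positive integers of any interval differs from its integral by $O((st)^{-b})$.

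Using these facts, $2b<\gamma$ and (7), we obtain
$$\|p(t)\|_+^2=O(t^{-1-\gamma}),\qquad-\langle p(t),v(t)\rangle_+=\frac{2ab}\alpha t^{-1-\gamma}+O(t^{-2-2b}),$$
and
$$\Phi_+(t)=F(t)+O(t^{-1-2b}),\qquad\langle p(s),x(t)\rangle_+=J(s,t)+O(\mu^{-1-2b}).\tag{9}$$

### Step 3: The interpolation inequalities

Set $x(\infty)=p(\infty)=0$ and $\Phi(\infty)=0$. Define
$$B(s,t)=\Phi(t)-\Phi(s)-\langle p(s),x(t)-x(s)\rangle.$$
For finite $s$ and $t$, this equals $\int_s^t\langle p(r)-p(s),v(r)\rangle\,dr$.

**Lemma 2.** *There are $t_*,N$ and $L_0\ge1$, depending only on $c$, such that for all $t_0\ge t_*$, $\zeta\in(0,1]$ and $s,t\in[t_0,\infty]$,*
$$B(s,t)\ge\|p(s)-p(t)\|^2/L_0 .$$

*Proof.* We choose a constant $\rho>1$ together with $t_*$, then $N$, then $L_0$. The function $p_0$ decreases and $v_0\le-p_0/c$. Hence $B_0(s,t)$ is the integral of $|p_0(r)-p_0(s)|\,|v_0(r)|$ between $s$ and $t$, and is nonnegative.

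*Nearby times: $\max\{s,t\}\le\rho\mu<\infty$.* Take $q$ and $r$ between $s$ and $t$, with $q$ not an integer. Here $o(1)$ tends to zero as $\rho\to1$ and $t_*\to\infty$, uniformly in $\zeta$. Split $\langle\dot p(q),v(r)\rangle_+$ into four parts.

- The indices $i<\min\{q,r\}-2$ contribute $\big(ab(1+b)/\alpha+o(1)\big)\mu^{-2-\gamma}$.
- The indices $i>\max\{q,r\}$ contribute $\big(ab(1-a)/\alpha+o(1)\big)\mu^{-2-\gamma}$.
- For $j=\lfloor q\rfloor$ we have $\dot p_j(q)=(\alpha+o(1))\mu^{-1-\gamma/2}$ and $v_j(r)\ge-p_j(j+1)/c=-(b+o(1))\mu^{-1-\gamma/2}$. This index contributes at least $-(\alpha b+o(1))\mu^{-2-\gamma}$.
- The remaining $o(\mu)$ indices contribute $O(\mu^{-3-\gamma})$ each.

By (7), the leading coefficients add up to
$$ab(1+\gamma)/\alpha-\alpha b=b(1-a)>0.$$
Fix $\rho$ and $t_*$ so that the sum is $\Omega(\mu^{-2-\gamma})$. By (9) we may also arrange that $\Phi_+\ge F/2$. Then
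$$B(s,t)\ge\int_s^t\!\!\int_s^r\langle\dot p(q),v(r)\rangle_+\,dq\,dr=\Omega\big((t-s)^2\mu^{-2-\gamma}\big).$$
For any fixed $N$ we have $\|\dot p(q)\|^2=O(q^{-2-\gamma})$. Hence $\|p(s)-p(t)\|^2=O((t-s)^2\mu^{-2-\gamma})$, as required.

*Distant times: $s<\infty$ and $\max\{s,t\}>\rho\mu$.* Lemma 1 and (9) give $B_+(s,t)\ge-O(\mu^{-1-2b})$, also when $t=\infty$. Restricting the integral for $B_0$ to $[\mu,\rho\mu]$ gives $B_0(s,t)=\Omega(N^2\mu^{-1-2b})$. Fix $N$ so that $B(s,t)\ge\mu^{-1-2b}$. This suffices, because $\|p(s)-p(t)\|^2=O(\mu^{-1-\gamma})$ and $2b<\gamma$.

*The case $s=\infty>t$.* Here $B=\Phi(t)\ge F(t)/2$, while $\|p(t)\|^2=O(t^{-1-\gamma})$.

A sufficiently large $L_0$ covers all three cases. ∎

### Step 4: The function

Take any $t_0\in[t_*,t_*+1]$. Then $\|x(t_0)\|\le R_0$ for a constant $R_0$. Put $\zeta=h/L_0$ and $T=t_K$.

We first reduce to finite dimension. For $t\le T$, the tail $(p_i(t))_{i>T}$ is a multiple of one fixed unit vector with positive entries. Replace these coordinates by the single coordinate along that vector, and project the points $x(t)$ accordingly. This preserves (8) and all inner products with the vectors $p(t_k)$, $k\le K$. It does not increase norms. The dimension is now $\lfloor T\rfloor+2=O(1+hK)$.

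Following Taylor et al. (2017), define
$$\varphi(y)=\max_{t\in\{t_0,\dots,t_K,\infty\}}\Big\{\langle x(t),y\rangle-\Phi(t)+\frac{\|y-p(t)\|^2}{2L_0}\Big\}.\tag{10}$$
This function is $1/L_0$-strongly convex, so its convex conjugate $f_0$ is $L_0$-smooth. For each $s$ in the index set, Lemma 2 shows that the maximum at $y=p(s)$ is attained by $t=s$. Hence $x(s)\in\partial\varphi(p(s))$, and
$$\nabla f_0(x(s))=p(s),\qquad f_0(x(s))=\Phi(s).$$
Taking $s=\infty$ shows that $f_0$ has minimum 0 at the origin. By (8), the points $x(t_k)$ are the iterates on $f_0$ with step size $\zeta$ and oracle $G(\nabla f_0)$.

### Step 5: The error

The last iterate has error $\Phi(T)\ge F(T)/2$. For the average $\bar x$, convexity gives
$$f_0(\bar x)\ge\Phi(T)-\langle p(T),x(T)\rangle+\frac1K\sum_{k=1}^K\langle p(T),x(t_k)\rangle.$$
The first two terms add up to $O(T^{-1-2b})$, by (9) and the definition of $p_0$. The extra coordinate contributes positively to the sum. So (9) and Lemma 1 bound the $k$-th summand below by $F(T)\,t_k/T-O(t_k^{-1-2b})$. Thus
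$$f_0(\bar x)\ge F(T)/2-O\big(1/(K\zeta)\big).$$
Since $\gamma<1$, this is at least $F(T)/4=\Omega((hK)^{-\gamma})$ once $hK$ exceeds a constant. The rescaled function
$$f(\theta)=\frac{LR^2}{L_0R_0^2}\,f_0(R_0\theta/R),\qquad\theta_0=\frac R{R_0}x(t_0),$$
then proves the theorem.

If $hK$ is below that constant, take $f(\theta)=L\theta^2/(4(1+hK))$ on $\mathbb R$ and $\theta_0=R$. All $K$ iterates are at least $R/2$, so both errors are $\Omega(LR^2)$. ∎

## C Proof of Theorem 4

Use the rotated coordinates $u=(\theta^{(1)}+\theta^{(2)})/\sqrt2$ and $z=(\theta^{(1)}-\theta^{(2)})/\sqrt2$. Put $U=\sqrt{\eta\sigma^2/(4L)}$. Consider $f=f_1(u)+f_2(z)$, where $f_1$ and $f_2$ are even, convex and $L$-smooth. Assume that $Q=f_1'(U)>0$ and $|f_2'|\le\kappa Q$.

Start at $(u,z)=(U,\kappa U)$. Its squared distance to the minimizer 0 is at most $2U^2\le\eta\sigma^2/L$. When $|u|=U$ and $z\ge0$, let the oracle return, in rotated coordinates,
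$$g=\frac2\eta(u,-\kappa U)\quad\text{with probability }q=\frac{\eta Q}{2U}\le\frac12,$$
and $g=0$ otherwise. A nonzero answer flips the sign of $u$ and adds $2\kappa U$ to $z$. The iterates therefore stay in the set $\{|u|=U,\ z\ge0\}$. Elsewhere let the oracle be exact.

We check (1). The mean of $g$ is $(Q\operatorname{sign}u,-\kappa Q)$, and the gradient is $(Q\operatorname{sign}u,f_2'(z))$. In the two original coordinates, their ratios are
$$\frac{(1-\kappa)Q}{Q+f_2'(z)}\qquad\text{and}\qquad\frac{(1+\kappa)Q}{Q-f_2'(z)},$$
in some order. Both lie in $[1/c,c]$, because $(1+\kappa)/(1-\kappa)=c$. Every answer is a nonnegative multiple of the mean, so (1) holds. The variance is at most $8qU^2/\eta^2\le4LU^2/\eta=\sigma^2$.

For the first claim, take $f_1(u)=Lu^2/2$, so that $Q=LU$ and $q=h/2$. Take $f_2(0)=0$ and $f_2'(z)=L\min\{z,\kappa U\}$ for $z\ge0$. Then $f_2$ is affine on the range of the iterates, and
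$$\mathbb Ef_2(z_k)\ge\kappa LU\cdot2\kappa Uqk=\kappa^2L\eta^2\sigma^2k/4.$$
Averaging over $k\le K$ loses at most a factor 2.

For the second claim, take $f_1(u)=\ln\cosh(\sqrt Lu)$ and $f_2(z)=\ln\cosh(\kappa Qz)$. Both are $L$-smooth, since $Q\le\sqrt L$. Up to a constant, $f$ is the negative log likelihood for four feasible trajectories with $D=1$ and features $(\pm\sqrt L,\pm\kappa Q)$, each demonstrated once. Almost surely $z_k\to\infty$, and so $f(\bar\theta_K)\to\infty$. ∎

## D Proof of Theorem 5

Choose $c'\in(1,c)$ with $2c'/(1+c'^2)\le\gamma'$. Run the construction of Appendix B with $c'$ in place of $c$, and with $\zeta=h/(2L_0)$. Each $p_i$ has at most one zero, so we can choose $t_0$ such that no coordinate of any $p(t_k)$ vanishes.

Let $Y$ be a cube centered at 0 that contains every $p(t_k)$ in its interior. With $\varphi$ from (10), put
$$\hat f(x)=\max_{y\in Y}\{\langle x,y\rangle-\varphi(y)\}.$$
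As in Step 4, $\hat f$ is smooth and convex and interpolates the same data. Step 5 therefore applies to $\hat f$. By Lemma 2, the term $t=\infty$ is the unique maximizer in (10) at $y=0$. Hence $\partial\varphi(0)=\{0\}$, and 0 is the unique minimizer of $\hat f$.

**The IRL problem.** For a large odd integer $n$, cut $Y$ into $n^{2d}$ equal cubes. For each center $y$ let
$$N_y=\lceil e^{n(H-\varphi(y))}\rceil,\qquad H=1+\max_Y\varphi.$$
Transitions are deterministic. The first action selects a center $y$ and collects the feature vector $y$. It is followed by $\lceil\log_2\max_yN_y\rceil$ binary actions with zero features. The multi-state constraint requires these bits to spell an integer smaller than $N_y$. The single demonstration selects $y=0$. Thus
$$\mathcal L(\theta)=\ln\sum_yN_ye^{\langle\theta,y\rangle}.$$
As $n\to\infty$, the convex functions $\mathcal L(nx)/n-H$ converge pointwise to $\hat f(x)$. Consequently their gradients converge to $\nabla\hat f$, and their minimizers and minimum values converge to 0.

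**Smoothness.** Fix $\theta$. Let $Z$ have density on $Y$ proportional to $N_{y(z)}e^{\langle\theta,z\rangle}$, where $y(z)$ is the center of the cube containing $z$. Then $y(Z)$ has the model's feature distribution, and it is independent of $Z-y(Z)$. Hence $\nabla^2\mathcal L(\theta)\preceq\operatorname{Cov}(Z)$.

The cubes have side of order $n^{-2}$, and $\varphi$ is Lipschitz on $Y$. So for large $n$, uniformly in $\theta$, the density of $Z$ is at most twice the probability density on $Y$ proportional to $e^{\langle\theta,z\rangle-n\varphi(z)}$.

By Brascamp and Lieb (1976), a density proportional to $e^{-V}$ on a convex set, with $V$ $\lambda$-strongly convex, has covariance at most $I/\lambda$. Hence $\mathcal L$ is $(2L_0/n)$-smooth.

**The run.** Use step size $n\zeta$. Its product with the smoothness constant $2L_0/n$ is $h$. At $\theta_k=nx(t_k)$ let the oracle return $\min\{c'p(t_k),p(t_k)/c'\}$, and let it be exact elsewhere. We have $\nabla\mathcal L(\theta_k)\to p(t_k)$, whose coordinates are nonzero. Since $c'<c$, this is a $c$-oracle for large $n$.

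For large $n$, the initial distance is at most $2nR_0$ and the error of $\bar\theta_K$ is at least $n\hat f(\bar x)/2$. By Step 5 this is at least a constant times $n(hK)^{-\gamma'}$. This proves the claim with smoothness constant $2L_0/n$. Rescaling the features gives the prescribed $L$ and $\eta$. ∎

## E Proof of Theorem 6

Assume $\theta_0=0$. At an iterate $\theta$, put $p=\nabla f(\theta)$, $s=\langle g,p\rangle$ and $y=\theta-\eta g$. By (1) and (3),
$$\|p\|^2/c\le s\le c\|p\|^2,\qquad\|g\|^2\le cs,\qquad\|g\|\|p\|\le s/\gamma.$$
Smoothness and convexity give $\langle p,\theta-\theta^*\rangle\ge\|p\|^2/L\ge\eta s$. Hence $\langle p,y\rangle\ge\langle p,\theta^*\rangle\ge-R\|p\|$.

Let $\theta'$ be the projection of $y$. If $\theta'\ne y$, then $\|y\|>4R/\gamma$ and the projection moves $y$ toward 0 by at most $\eta\|g\|$. In either case,
$$\langle p,\theta'-\theta\rangle\le-\eta s+\frac\gamma4\eta\|g\|\|p\|\le-\frac34\eta s,\qquad\frac L2\|\theta'-\theta\|^2\le\frac{L\eta^2}2\|g\|^2\le\frac12\eta s.$$
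So each step lowers $f$ by at least $\eta\|p\|^2/(4c)$.

Let $\varepsilon_k=f(\theta_k)-f^*$. Since $\|\theta_k-\theta^*\|\le5R/\gamma$, convexity gives $\varepsilon_k\le5R\|p\|/\gamma$. Therefore
$$\varepsilon_{k+1}\le\varepsilon_k-\frac{\eta\gamma^2}{100cR^2}\,\varepsilon_k^2 .$$
As long as the error is positive, $1/\varepsilon_k$ grows by at least $\eta\gamma^2/(100cR^2)$ per step, which gives the bound. ∎
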